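# From Verification to Dimension-Free Search: Euclidean Convex-Hull Optimality Conditions for Constrained Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sampling stops when a convex combination of nearby gradients is small. We study all tests in which the gradient is replaced by a bounded Lipschitz function of the sampled position, values, and derivatives. This function takes values in a Hilbert space, is the same in every dimension, and respects orthogonal changes of coordinates. Suppose that, in each dimension and for each tolerance, a bounded number of uniform samples verifies such a test at minimizers. We prove that the test then defines a sequential optimality condition that needs no constraint qualification. Moreover, given Lipschitz and objective bounds near the feasible set and a feasible starting point, a randomized method passes the test at a nearly feasible point after an expected number of oracle calls bounded independently of the number of variables. The bound depends on the test and on the number of constraints, and it is at least exponential in the inverse tolerance. Among the tests that append functions of the sampled Jacobian to the Lagrangian gradient and ask a convex combination to vanish, we identify the strongest and attain it at polynomial cost. The general theorem fails for Banach-space-valued tests.

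**Key words.** nonsmooth nonconvex optimization, sequential optimality condition, gradient sampling, oracle complexity

**AMS subject classifications.** 90C26, 90C30, 90C46, 90C60

## 1. Introduction

This paper concerns stopping tests for the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,$$

where $f$ and the components $c_1,\dots,c_p$ of $c$ are locally Lipschitz and $p\ge1$. An equality may be written as two inequalities.

A sequential optimality condition should hold at every local minimizer without a constraint qualification (CQ), should be checkable from computed data, and should be reached by an algorithm. The smooth theory supplies several such conditions [1, 2]. For Lipschitz data, Helou, Santos, and Simões [15] introduced the $\epsilon$-approximate nonsmooth optimality condition ($\epsilon$-ANOC). It uses convex hulls of nearby gradients, following Goldstein [12] and the gradient sampling method [5], and it comes with a penalty method designed for it.

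This convex hull discards much of what was computed. It ignores where the samples lie, their function values, and which gradients were evaluated together. Stronger tests can use that information, but each seems to require its own algorithm, and strength can be expensive. Conditions based on the limiting subdifferential are necessary without a CQ [20], yet merely approaching a point with a small subgradient can take exponentially many oracle calls in $n$ [17].

For Goldstein's test, Zhang et al. [24] and Davis et al. [10] obtained bounds independent of $n$, and Kornowski [16] proved a matching lower bound for zero-respecting methods. Grimmer and Jia [13] treat Lipschitz constraints, reaching Fritz John points in general and KKT points under a CQ. Buzaglo and Kornowski [6] give optimal rates over convex sets. These analyses exploit the linearity of the test in the gradient: a failed test produces a direction along which to descend.

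We ask whether attainability has to be proved one condition at a time. For convex-hull tests it does not. Our main result, Theorem 4.4, allows an arbitrary bounded Lipschitz map from first-order data into a Hilbert space, provided it is orthogonally invariant and the same in all dimensions. The only further hypothesis on the test is that uniform sampling verifies it at minimizers, with a sample size that may grow arbitrarily fast with $n$. Under Assumption 4.1, which includes a feasible starting point but no CQ, the test can then be passed at any sufficiently small radius $\epsilon$ in $O(1/\epsilon)$ expected oracle calls. The constant does not depend on $n$. For tolerance $\nu$, it involves the cost of verification only in dimension $O(p/\nu^2)$.

The method samples in a subspace of bounded dimension. The difficulty is that gradients point out of this subspace, and a nonlinear test sees their normal components. We reproduce those components by fine oscillations inside the subspace. If sampling made no progress, this would give a low-dimensional function with a true minimizer at which the test could not be verified. Prescribing gradients by oscillation is an idea from convex integration [21, 22], and our inner iteration is Gilbert's nearest-point method [11].

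The general bound is very large and does not compete with [10, 24] on Goldstein's test. We obtain a polynomial bound for the most direct refinements of that test, which append functions of the sampled Jacobian to the Lagrangian gradient and require a convex combination to vanish. Theorem 3.2 shows that only certain Jacobian minors can be appended, so this class has a strongest member. Theorem 4.7 attains it at polynomial, dimension-free cost. The validity of that test rests on the classical null-Lagrangian identity [4], which also underlies Reshetnyak's open mapping theory [23]. Our concern is its maximality and its complexity.

Section 2 defines the tests and their optimality conditions. Section 3 classifies the refinements just described. Section 4 presents the algorithm, section 5 shows that the Hilbert norm cannot be replaced by an arbitrary one, and section 6 concludes. We use the following notation:

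- $\|\cdot\|$ is the Euclidean or Hilbert norm, $\mathcal B(x,\epsilon)$ is a closed ball, and $B^n=\mathcal B(0,1)\subset\mathbb R^n$.
- $\mathbb R^n$ is identified with the first $n$ coordinates of $\ell^2$.
- $v_+$ is the componentwise positive part of $v$.
- $L_\mu=f+\sum_i\mu_ic_i$ and $P_\rho=f+\frac\rho2\|c_+\|^2$.

## 2. Tests and the optimality conditions they define

A *jet* in dimension $n$ is a triple $j=(z,u,A)$, where $z\in B^n$, $u=(u_0,\dots,u_p)\in[-1,1]^{p+1}$, and $A$ is a matrix with rows $a_0,\dots,a_p\in B^n$. The jets form a set $\mathcal J_n$, and we put $\mathcal J=\bigcup_n\mathcal J_n$. The distance between two jets is the largest of the numbers $\|z-z'\|$, $|u_i-u_i'|$, and $\|a_i-a_i'\|$. A matrix $Q\in O(n)$, extended by the identity on later coordinates, acts on $\mathcal J$ by mapping $z$ to $Qz$ and each $a_i$ to $Qa_i$.

A map $F=(F_0,\dots,F_p):B^n\to\mathbb R^{p+1}$ is *admissible* if $F(0)=0$ and its components are 1-Lipschitz. At a point of differentiability its jet is $jF(z)=(z,F(z),DF(z))$. A *sample* of $F$ is a nonempty finite set of such jets.

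**Definition 2.1** (test). *A test $\mathcal T$ consists of a real Hilbert space $H$, a 1-Lipschitz map $\Phi:\mathcal J\to H$ with $\|\Phi\|\le1$, and a closed convex set $\mathcal C\subset H$ containing $0$. We require that for every $n$ and $Q\in O(n)$ there be a surjective linear isometry $U_Q$ of $H$ such that*

$$\Phi(Qj)=U_Q\Phi(j)\ \text{ for all } j\in\mathcal J,\qquad U_Q\mathcal C=\mathcal C. \tag{2.1}$$

*The residual of a nonempty finite set $S\subset\mathcal J$ is $R(S)=\operatorname{dist}(\operatorname{conv}\Phi(S),\mathcal C)$.*

The two bounds on $\Phi$ are normalizations. The *gradient test* has $\Phi=a_0$ and $\mathcal C=\{0\}$. Other choices of $\mathcal C$ allow inequalities, including semidefinite ones.

**Definition 2.2** (verifiable test). *A test is verifiable if for every $n$ and $\nu>0$ there is an integer $N(n,\nu)$ with the following property. For every admissible $F$ on $B^n$ with $F_0\ge0$, the jets at $N(n,\nu)$ independent uniform points of $B^n$ have residual at most $\nu$ with probability at least $1/2$.*

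The inequality $F_0\ge0$ says that the center minimizes $F_0$. Additional samples cannot increase the residual, so we take $N$ nondecreasing in $n$.

To apply a test to (P), let $K>0$ be a Lipschitz constant of $f,c_1,\dots,c_p$ on $\mathcal B(x,\epsilon)$ and let $\mu\in\mathbb R^p_+$. Define $F=F^{x,\epsilon,\mu}$ by

$$F_0(z)=\frac{L_\mu(x+\epsilon z)-L_\mu(x)}{4K\epsilon(1+\|\mu\|_1)},\qquad F_i(z)=\frac{c_i(x+\epsilon z)-c_i(x)}{4K\epsilon}\quad(i\ge1). \tag{2.2}$$

Its components are $\frac14$-Lipschitz.

**Definition 2.3** ($\mathcal T$-ANOC). *Let $x^*$ be feasible and fix a Lipschitz constant $K$ of the data near $x^*$. The point $x^*$ satisfies the $\mathcal T$-ANOC if there are $x^k\to x^*$, positive $\epsilon_k\to0$, $\mu^k\in\mathbb R^p_+$, and samples $S_k$ of $F^{x^k,\epsilon_k,\mu^k}$ such that*

$$c_i(x^k)<0\Rightarrow\mu_i^k=0,\qquad \epsilon_k\|\mu^k\|_1\to0,\qquad (1+\|\mu^k\|_1)R(S_k)\to0.$$

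For the gradient test, the last limit says that convex combinations of gradients of $L_{\mu^k}$ on $\mathcal B(x^k,\epsilon_k)$ tend to zero. The condition then implies the $\epsilon$-ANOC of [15]. The penalty argument of [1, 2] gives necessity for every verifiable test.

**Theorem 2.4.** *If $\mathcal T$ is verifiable, every local minimizer of* (P) *satisfies the $\mathcal T$-ANOC.*

*Proof.* Choose a closed ball around $x^*$ on which the data are $K$-Lipschitz and $x^*$ solves (P). Let $x^k$ minimize $g_k=P_k+\|\cdot-x^*\|^2$ on it. Since $g_k(x^k)\le f(x^*)$, every cluster point $\bar x$ is feasible and satisfies $f(\bar x)+\|\bar x-x^*\|^2\le f(x^*)$. Hence $x^k\to x^*$.

Put $\mu^k=kc(x^k)_+$ and $\epsilon_k=k^{-2}$. The first two requirements hold. At points of $\mathcal B(x^k,\epsilon_k)$ where the data are differentiable,

$$\|\nabla g_k-\nabla L_{\mu^k}\|\le e_k:=kpK^2\epsilon_k+2\|x^k-x^*\|+2\epsilon_k\to0.$$

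Replace $L_{\mu^k}$ by $g_k$ in (2.2). For large $k$ the resulting map is admissible and its first component is nonnegative. It therefore has a sample, taken at points where the data are differentiable, with residual at most $1/(k(1+\|\mu^k\|_1))$. Returning to $L_{\mu^k}$ moves each jet by at most $e_k/(4K(1+\|\mu^k\|_1))$. Thus $(1+\|\mu^k\|_1)R(S_k)\le 1/k+e_k/(4K)$. ∎

Positions and values can detect things that derivatives alone cannot.

*Example* 2.5. Let $\Phi=\frac15\big(zz^T-a_0a_0^T,\ \min\{u_0,0\}\big)$, with the Frobenius norm on matrices, and let $\mathcal C=\{0\}$. When $F_0\ge0$ the second component vanishes. Sufficiently many uniform points are $\nu$-dense in $B^n$ with probability at least $1/2$. Send each sampled point $z$ to a sampled point within $\nu$ of $\nabla F_0(z)$. This map has a cycle, and equal weights on the cycle give residual at most $2\nu/5$. So the test is verifiable.

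For $F=(-|z_1|/4,0,\dots,0)$, a small residual would require the mean of $z_1^2$ to be near $1/16$ and the mean of $|z_1|$ to be near zero, which is impossible. Yet this map has the same Jacobians as $(|z_1|/4,0,\dots,0)$.

## 3. The strongest refinement built from derivatives

We call a test a *derivative refinement* if $\mathcal C=\{0\}$ and $\Phi(z,u,A)=(\kappa a_0,\Psi(A))$ for some $\kappa>0$ and some map $\Psi$. The weights that annihilate the Lagrangian gradient must then annihilate $\Psi$ as well.

For $I\subset\{1,\dots,p\}$, let $a_I$ be the exterior product of the rows $a_i$, $i\in I$, in increasing order, with $a_\emptyset=1$. The *determinantal test* has $\mathcal C=\{0\}$ and

$$\Phi_{\det}(A)=\tfrac13\big(p^{-|I|}\,a_0\wedge a_I\big)_I\in\bigoplus_I\Lambda^{|I|+1}(\ell^2).$$

Since $\sum_Ip^{-2|I|}\le2$, we have $\|\Phi_{\det}\|\le\frac{\sqrt2}3\|a_0\|$. Changing a row $a_i$, $i\ge1$, by $\delta$ changes $\Phi_{\det}$ by at most $\sqrt2\delta/(3p)$. Hence $\Phi_{\det}$ is 1-Lipschitz, and the exterior powers of $Q$ give (2.1).

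Its residual $R_{\det}$ comes from the quadratic program of gradient sampling with a different Gram matrix. Indeed, expansion in principal minors gives

$$9\langle\Phi_{\det}(A),\Phi_{\det}(A')\rangle=\det\big(DA(A')^TD+\operatorname{diag}(0,1,\dots,1)\big),\qquad D=\operatorname{diag}(1,\tfrac1p,\dots,\tfrac1p).$$

We use the following classical identity. If $\psi,G_1,\dots,G_k$ are Lipschitz on a Euclidean space and $\psi$ has compact support, then

$$\int\nabla\psi\wedge\nabla G_1\wedge\dots\wedge\nabla G_k=0. \tag{3.1}$$

For smooth functions this is Stokes's theorem. The general case follows by mollification and dominated convergence.

**Lemma 3.1.** *The determinantal test and the gradient test are verifiable.*

*Proof.* Let $F$ be admissible with $F_0\ge0$, and let $\nu\le1$. Put $g=F_0+\frac\nu2\|\cdot\|$ and $\Omega=\{g<\nu/2\}$. This set contains the open ball of radius $\nu/4$. The function $\psi=(\nu/2-g)_+$ vanishes on the unit sphere. By (3.1), the mean of $\nabla g\wedge\nabla F_I$ over $\Omega$ is zero for each $I$. Thus the mean of $\Phi_{\det}(DF)$ over $\Omega$ has norm at most $\nu/2$.

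By Chebyshev's inequality, the average over $k=\lceil16/\nu^2\rceil$ independent uniform points of $\Omega$ is within $\nu/2$ of this mean with probability at least $3/4$. By Markov's inequality, $4k\lceil(4/\nu)^n\rceil$ draws from $B^n$ supply $k$ such points with probability at least $3/4$. This proves the first assertion. The residual of the gradient test is at most $3R_{\det}$. ∎

The next theorem shows that nothing else can be appended.

**Theorem 3.2.** *A derivative refinement is verifiable if and only if, in each dimension, its map $\Phi$ is a linear function of $\Phi_{\det}$. In that case every nonempty finite $S\subset\mathcal J$ satisfies*

$$R(S)\le 3(1+4p^2)^{p/2}\,R_{\det}(S). \tag{3.2}$$

*Proof.* Sufficiency follows from Lemma 3.1, because linear maps on finite-dimensional spaces are bounded.

For necessity, fix $n$ and $h\in H$, and write $\phi(a_0,\dots,a_p)=\langle h,\Phi(A)\rangle$. Suppose that $F$ is admissible and piecewise linear with $F_0\ge0$. Its finitely many Jacobians $A_l$ have residual zero. If there is exactly one choice of convex weights $w_l$ annihilating their first rows, it follows that $\sum_lw_l\phi(A_l)=0$.

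First take $F_1,\dots,F_p$ linear and suppress their gradients from the notation. The choice $F_0=0$ gives $\phi(0)=0$. For a unit vector $e$ and $s,t\in(0,1]$, the choice $F_0=\max\{s\langle e,z\rangle,-t\langle e,z\rangle\}$ gives $t\phi(se)+s\phi(-te)=0$. Hence $\phi$ is odd and homogeneous. For small independent vectors $v,v'$, the choice

$$F_0=\max\{\langle v,z\rangle,\langle v',z\rangle,-\langle v+v',z\rangle\}$$

gives $\phi(v+v')=\phi(v)+\phi(v')$. Therefore $\phi=\langle X(a_1,\dots,a_p),a_0\rangle$ for some vector-valued $X$.

Next fix all arguments of $X$ except the $i$th. Given distinct $b,b'\in B^n$, set $e=(b'-b)/\|b'-b\|$ and take

$$F_0=|\langle e,z\rangle|,\qquad F_i=\langle b,z\rangle+\|b'-b\|\langle e,z\rangle_+,$$

with the other components linear. Both weights equal $1/2$, so $\langle X(b')-X(b),b'-b\rangle=0$. For $Y=X-X(0)$ this yields first $\langle Y(b),b\rangle=0$ and then $\langle Y(b),b'\rangle=-\langle Y(b'),b\rangle$. Consequently $\Phi-\Phi|_{a_i=0}$ is bilinear and skew in $(a_0,a_i)$.

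Let $A_J$ be obtained from $A$ by setting to zero the rows outside $\{0\}\cup J$, and put

$$\Phi_I(A)=\sum_{J\subset I}(-1)^{|I\setminus J|}\Phi(A_J).$$

Then $\Phi=\sum_I\Phi_I$. Each $\Phi_I$ is multilinear in the rows indexed by $\{0\}\cup I$ and changes sign when $a_0$ is exchanged with any other of them. These exchanges generate all permutations. Thus $\Phi_I=T_I(a_0\wedge a_I)$ with $T_I$ linear.

Each $\Phi_I$ inherits the equivariance in (2.1) and is bounded by $2^{|I|}$. Given two different coordinate multivectors of the same degree, some coordinate reflection negates one and fixes the other. Their images under $T_I$ are therefore orthogonal, so $\|T_I\|\le2^{|I|}$. The Cauchy–Schwarz inequality now gives (3.2). ∎

The strongest refinement is strictly stronger than the $\epsilon$-ANOC, even with one regular constraint. The example is modeled on a function of Nesterov studied in [14].

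*Example* 3.3. Let $c(x)=x_2-|x_1|$ and $f(x)=x_1+2|c(x)|$. The gradients of $f$ near the origin are $(-1,\pm2)$ and $(3,\pm2)$. Their convex hull contains zero, so the origin satisfies the $\epsilon$-ANOC and Clarke's KKT conditions [9] with multiplier zero. However, $\nabla L_\mu\wedge\nabla c=e_1\wedge e_2$ for every $\mu$, wherever $f$ and $c$ are differentiable. Hence $(1+\mu)R_{\det}\ge1/(48K^2)$ for every sample. The determinantal condition rejects the origin, through which $f$ decreases along the feasible curve $x_2=|x_1|$.

## 4. A dimension-free algorithm

An oracle call returns $f$ and $c$ at a point, together with their derivatives if these exist. We count only oracle calls, so computations with the test itself are free.

*Assumption* 4.1. A feasible point $x^0$ and constants $\alpha,K,\Delta>0$ are known such that, whenever $\|c(x)_+\|\le\alpha$, we have $f(x)\ge f(x^0)-\Delta$ and $f,c_1,\dots,c_p$ are $K$-Lipschitz on $\mathcal B(x,1)$.

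The constants exist if $\{x:\|c(x)_+\|\le\alpha\}$ is compact, as assumed in [15]. A feasible start is also assumed in [13].

Let $S$ be a sample with $r=R(S)>0$. Choose $v\in\operatorname{conv}\Phi(S)$ nearest to $\mathcal C$, let $\bar v$ be its projection onto $\mathcal C$, and define

$$\varphi(j)=\big\langle (v-\bar v)/r,\ \Phi(j)-\bar v\big\rangle. \tag{4.1}$$

This function is 1-Lipschitz. Since $\langle v-\bar v,v'-\bar v\rangle\le0$ for $v'\in\mathcal C$, every nonempty finite set $S'$ of jets satisfies

$$R(S')\ge\min_{j\in S'}\varphi(j). \tag{4.2}$$

The algorithm relies on a random *trial*, to be specified below.

> **Algorithm 4.1.** Search for a sample that passes a given test.
>
> **Step 0.** Choose $\nu,\gamma\in(0,1]$, $\xi\in(0,\alpha/2]$, and
> $$0<\epsilon\le\min\Big\{1,\ \frac{\xi}{\sqrt p\,K},\ \frac{\gamma\xi^2}{pK\Delta}\Big\}. \tag{4.3}$$
> Set $\rho=2\Delta/\xi^2$ and $x=x^0$.
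>
> **Step 1.** Set $\mu=\rho c(x)_+$ and $F=F^{x,\epsilon,\mu}$. Let $S$ consist of the jet of $F$ at a uniform point of $B^n$.
>
> **Step 2.** If $R(S)\le\nu$, return $(x,\mu,S)$. Otherwise form $\varphi$ by (4.1).
>
> **Step 3.** Run a trial to obtain $z\in B^n$.
>
> **Step 4.** If $F_0(z)\le-\gamma$, replace $x$ by $x+\epsilon z$ and go to Step 1. Otherwise, add $jF(z)$ to $S$ if $\varphi(jF(z))\le\nu/2$. Go to Step 2.

A trial *succeeds* if either inequality in Step 4 holds. Put $t_*=\lceil16/\nu^2\rceil$. The first lemma reduces the analysis to the design of a trial.

**Lemma 4.2.** *Under Assumption* 4.1*, every center satisfies $\|c(x)_+\|\le\xi$, and $|S|<t_*$ whenever Step* 3 *is reached. Suppose that, conditionally on the past, each trial succeeds with probability at least $s$ and uses at most $\ell$ calls in expectation. Then the expected total number of calls is at most*

$$\Big(1+\frac{\Delta}{\gamma K\epsilon}\Big)\Big(2+\frac{t_*\ell}{s}\Big).$$

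*Proof.* Suppose the center moves from $x$ to $x'$. The derivative of $t\mapsto\frac12t_+^2$ is 1-Lipschitz, so (2.2) and (4.3) give

$$P_\rho(x')-P_\rho(x)\le L_\mu(x')-L_\mu(x)+\tfrac\rho2pK^2\epsilon^2\le-3\gamma K\epsilon.$$

If $\|c(x)_+\|\le\xi$, then $\|c(x')_+\|\le2\xi\le\alpha$, and hence $f(x')\ge f(x^0)-\Delta$. Together with $P_\rho(x')\le f(x^0)$, this yields $\|c(x')_+\|^2\le2\Delta/\rho=\xi^2$. By induction all centers satisfy this bound, and there are at most $\Delta/(3\gamma K\epsilon)$ moves.

Suppose instead that $j$ is added to $S$. Then $\varphi(j)\le r/2$. For $\beta=r^2/8$,

$$R(S\cup\{j\})^2\le\|v-\bar v+\beta(\Phi(j)-v)\|^2\le r^2-\beta r^2+4\beta^2=r^2-r^4/16.$$

Initially $r\le1$, and each addition increases $r^{-2}$ by at least $1/16$. Thus $R(S)^2\le16/|S|$. This gives $|S|<t_*$ in Step 3 and allows at most $t_*$ successes per center. The expected number of trials per center is at most $t_*/s$, and the bound follows. ∎

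We now construct a trial for an arbitrary verifiable test. Set

$$n_0=(p+2)(t_*+1),\qquad N=N(n_0,\nu/4),\qquad \gamma=\frac{\nu}{768N}, \tag{4.4}$$

and let

$$d=\min\{n,n_0\},\qquad \eta=\frac\nu{12},\qquad\theta=\frac1{16N},\qquad\tau=\frac{\eta\,\theta^{1/d}}4\ge\gamma.$$

Let $E$ be the span of the positions and rows of the jets in $S$, so that $\dim E\le(p+2)(t_*-1)$. The *subspace trial* chooses a $d$-dimensional subspace $V\supset E$ of $\mathbb R^n$. It draws $y$ uniformly from the unit ball of $V$ and, independently, $b$ uniformly from $B^n$. It returns

$$z=(1-\tau)y+\tau b.$$

Because of the perturbation, $F$ is almost surely differentiable at $z$. The next lemma is the central step.

**Lemma 4.3.** *For a verifiable test, the subspace trial succeeds with probability at least $\tau^d=\theta(\nu/48)^d$.*

*Proof.* By (2.1) we may assume $V=\mathbb R^d$. Let $\lambda$ be normalized Lebesgue measure on $B^d$. Note that $\|z-y\|\le2\tau$.

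Suppose first that $F_0(y_0)\le-2\tau$ for some $y_0\in B^d$. With probability $\tau^d$ we have $y\in(1-\tau)y_0+\tau B^d$. Then $\|z-y_0\|\le4\tau$, so $F_0(z)\le-\tau$ and the trial succeeds.

We may therefore assume $F_0>-2\tau$ on $B^d$. By Fubini's theorem, for almost every $b$ the map $F$ is differentiable at $z(y)=(1-\tau)y+\tau b$ for almost every $y$. Fix such a $b$. Write $j(y)=jF(z(y))$, denote its rows by $a_i(y)$, and let

$$Y=\{y\in B^d:\varphi(j(y))>\nu/2\}.$$

Since $\theta\ge\tau^d$, it suffices to prove $\lambda(Y)\le1-\theta$. Suppose otherwise. We construct an admissible map on $B^d$ that contradicts verifiability.

*Rotating one jet into $V$.* If $Q\in O(n)$ fixes $E$ pointwise, then $U_Q$ fixes $v$. It preserves $\mathcal C$, so it also fixes $\bar v$. Consequently

$$\varphi(Qj)=\varphi(j). \tag{4.5}$$

Fix $y_0\in Y$, and use the superscripts $V$ and $\perp$ for components in $V$ and $V^\perp$. Let $E'\subset V$ be spanned by $E$ and the $V$-components of the $p+2$ vectors $z(y_0),a_0(y_0),\dots,a_p(y_0)$. Let $Z$ be spanned by their $\perp$-components.

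If $d=n$, then $Z=\{0\}$. Otherwise $d-\dim E'\ge p+2\ge\dim Z$. In either case some $Q\in O(n)$ fixes $E'$ pointwise and maps $Z$ onto a subspace of $V$ orthogonal to $E'$. Let $e_1,\dots,e_k$ be an orthonormal basis of $QZ$. For $\sigma\in\{\pm1\}^k$, let $Q_\sigma$ be $Q$ followed by the reflections $e_l\mapsto\sigma_le_l$. By (4.5),

$$Q_\sigma j(y_0)\in\mathcal J_d,\qquad \varphi(Q_\sigma j(y_0))>\nu/2\quad\text{for every }\sigma. \tag{4.6}$$

For $\delta>0$, define functions on $V$ by

$$\psi_i(y)=\sum_{l=1}^k\langle Qa_i(y_0)^\perp,e_l\rangle\operatorname{dist}(\langle y,e_l\rangle,\delta\mathbb Z),\qquad i=0,\dots,p.$$

They tend uniformly to zero as $\delta\to0$. At almost every $y$ there is a single $\sigma$ such that

$$\nabla\psi_i(y)=Q_\sigma a_i(y_0)^\perp\quad\text{for all }i. \tag{4.7}$$

In particular, they are $\frac14$-Lipschitz.

*Patching the oscillations.* Almost every $y_0\in Y$ is a point of approximate continuity of all the rows $a_i(\cdot)$. Hence, in every sufficiently small ball centered at $y_0$,

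$$\max_i\|a_i(y)-a_i(y_0)\|\le\eta \tag{4.8}$$

holds outside a fraction $\theta$ of the ball. Vitali's covering theorem provides finitely many disjoint closed balls of this kind with total measure at least $1-2\theta$. We take them inside $B^d\setminus\{0\}$ and of radius at most $\eta$.

For each ball $B$, choose a Lipschitz cutoff $\chi_B$ with values in $[0,1]$, supported in $B$, and equal to one on an open concentric ball of relative measure $1-\theta$. Let $\psi^B$ be the oscillation associated with its center, and set

$$G(y)=F(z(y))-F(\tau b)+\sum_B\chi_B(y)\psi^B(y).$$

For small $\delta$, each component of the sum is bounded by $\tau$ and is $\frac38$-Lipschitz. Also $G(0)=0$, and

$$G_0>-2\tau-\tau/2-\tau/4-\tau>-4\tau.$$

Define $\hat G_0=(G_0+\eta\|\cdot\|)_+$ and $\hat G_i=G_i$ for $i\ge1$. Then $\hat G$ is admissible and $\hat G_0\ge0$. The positive part has no effect where $\|y\|>4\tau/\eta=\theta^{1/d}$.

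*Comparing the jets.* Consider the points $y$ that lie in the inner ball of some $B$, satisfy (4.8) for the center $y_0$ of $B$, and have $\|y\|>\theta^{1/d}$. They form a set of measure at least $1-5\theta$. At almost every such point, compare $j\hat G(y)$ with $Q_\sigma j(y_0)$, where $\sigma$ is given by (4.7).

The positions differ by at most $\eta+3\tau$, and the values by at most $\eta/4+\tau/4+\tau+\eta$. The $i$th rows are, respectively,

$$(1-\tau)a_i(y)^V+Q_\sigma a_i(y_0)^\perp+\mathbf 1_{\{i=0\}}\,\eta\frac y{\|y\|}\qquad\text{and}\qquad a_i(y_0)^V+Q_\sigma a_i(y_0)^\perp,$$

and these differ by at most $2\eta+\tau/4$. Since $\tau\le\eta/4$, the two jets are within $3\eta=\nu/4$. By (4.6), $\varphi(j\hat G(y))>\nu/4$.

With probability at least $1-5N\theta=11/16$, this inequality holds at all of $N$ independent uniform points of $B^d$. By (4.2), the corresponding sample of $\hat G$ has residual greater than $\nu/4$. This contradicts Definition 2.2. ∎

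We can now state the main result.

**Theorem 4.4.** *Let $\mathcal T$ be a verifiable test and let Assumption* 4.1 *hold. Run Algorithm* 4.1 *with the subspace trial, the constants* (4.4)*, and any $\epsilon$ satisfying* (4.3)*. Almost surely it returns $x$, $\mu\ge0$, and a sample $S$ of $F^{x,\epsilon,\mu}$ such that*

$$\|c(x)_+\|\le\xi,\qquad \|\mu\|\le2\Delta/\xi,\qquad \mu_i>0\Rightarrow c_i(x)>0,\qquad R(S)\le\nu. \tag{4.9}$$

*The expected number of oracle calls is*

$$O\Big(N(n_0,\nu/4)^2\,(48/\nu)^{n_0+3}\,\Big(1+\frac\Delta{K\epsilon}\Big)\Big),\qquad n_0=(p+2)\big(\lceil16/\nu^2\rceil+1\big),$$

*with an absolute implied constant. Neither this bound nor the permitted range of $\epsilon$ depends on $n$.*

*Proof.* By Lemma 4.3, Lemma 4.2 applies with $\ell=1$ and $1/s=16N(48/\nu)^{n_0}$. Use $t_*\le17/\nu^2$ and $1/\gamma=768N/\nu$. The assertions about $\mu$ follow from $\mu=\rho c(x)_+$. ∎

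**Corollary 4.5.** *Under the same hypotheses, run the algorithm from $x^0$ with $\xi_k\to0$, $\nu_k=\min\{1,\xi_k^2\}$, and radii satisfying* (4.3)*. Almost surely, every cluster point of the returned points is feasible and satisfies the $\mathcal T$-ANOC.*

*Proof.* We have $\|c(x^k)_+\|\le\xi_k$, $\|\mu^k\|_1=O(1/\xi_k)$, $\epsilon_k=O(\xi_k^2)$, and $R(S_k)\le\xi_k^2$. ∎

For the determinantal test there is a much cheaper trial. It uses the proximal sampler of Lee, Shen, and Tian [18], with a rejection step of the kind used in [19]. Estimating stationarity of a sampler through its entropy decrease is an idea from [3, 7, 8]. We prove the version needed here.

**Lemma 4.6.** *For the determinantal test and $\gamma=\nu/256$, there is a trial that succeeds with probability at least $\nu/5$ and uses $O(d^2\nu^{-2}\log(2/\nu))$ calls in expectation, where $d\le(p+1)t_*$.*

*Proof.* Now let $E$ be the span of the rows in $S$, let $d=\dim E\ge1$, and let $\Pi$ project $E$ onto its ball of radius $1/2$. Put

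$$\eta=\frac\nu{16},\qquad T=\frac{2\gamma}{(d+1)\log(2/\eta)},\qquad \sigma^2=\frac{T^2}{d+1}.$$

Draw $b$ uniformly from $B^n$, and define on $E$

$$G(y)=F(\gamma b+\Pi y)-F(\gamma b),\qquad g(y)=\max\{G_0(y),-2\gamma\}+\eta\|y\|.$$

We condition on $b$. Almost surely, $F$ is differentiable at $\gamma b+y$ for almost every $y\in E$ with $\|y\|<1/2$. The function $g$ is 1-Lipschitz and satisfies $\eta\|y\|-2\gamma\le g(y)\le\|y\|$.

Here $\bar v=0$, and $v$ is a combination of exterior products of vectors in $E$. So $\varphi$ depends only on the projections of the rows onto $E$. Define $X(y)\in E$ by

$$\langle X(y),a\rangle=\varphi(a,\nabla G_1(y),\dots,\nabla G_p(y)).$$

Then $\|X\|\le1$, and (3.1) says that $X$ is divergence-free in the weak sense.

*The trial.* Draw $y_0$ with density $e^{-\|y\|/T}/Z$, where $Z$ is the normalizing constant. Given $y_{t-1}$, draw $w_t\sim\mathcal N(y_{t-1},\sigma^2I)$, and then draw $y_t$ with density proportional to

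$$\exp\big(-g(y)/T-\|y-w_t\|^2/(2\sigma^2)\big). \tag{4.10}$$

Stop at an independent uniform time $t\in\{1,\dots,M\}$, where

$$M=\lceil2(d+1)(2d+1)\eta^{-2}\log(2/\eta)\rceil.$$

Return $z=\gamma b+y_t$ if $\|y_t\|<1/2$, and $z=\gamma b$ otherwise.

To sample (4.10), propose $y\sim\mathcal N(w_t,T^2I/d)$ and accept with probability

$$\exp\Big(-\frac{g(y)-g(w_t)}T-\frac12-\frac{\|y-w_t\|^2}{2T^2}\Big).$$

Since $g$ is 1-Lipschitz, this number lies between $\exp(-1-\|y-w_t\|^2/T^2)$ and $1$. Its mean is at least $e^{-2}$ by Jensen's inequality. The expected cost of the trial is therefore $O(M)$.

*Localization.* The probability density $\pi\propto e^{-g/T}$ is invariant for the chain. The density $\pi_0$ of $y_0$ is at most $e^{-g/T}/Z$, so the same bound holds for the density $\pi_t$ of every $y_t$. Using $\eta/4=4\gamma$, we obtain

$$\Pr(\|y_t\|\ge1/2)\le e^{2\gamma/T}e^{-\eta/(4T)}(2/\eta)^d=\eta/2.$$

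Moreover, the relative entropies $h_t=\mathrm{KL}(\pi_t\,\|\,\pi)$ satisfy

$$h_0\le\log\Big(Z^{-1}\!\int e^{-g/T}\Big)\le\frac{2\gamma}T+d\log\frac1\eta\le(2d+1)\log\frac2\eta.$$

*Entropy decrease.* Let $\Gamma$ and $\Gamma_t'$ be the laws of $(y,y+\sigma\zeta)$, where $\zeta$ is an independent standard Gaussian and $y$ has density $\pi$ and $\pi_t$, respectively. Let $\Gamma_t$ be the law of $(y_t,w_t)$. The conditional law of $y$ given $w$ is (4.10) under both $\Gamma_t$ and $\Gamma$. The data-processing inequality and the chain rule give

$$h_{t-1}\ge\mathrm{KL}(\Gamma_t\,\|\,\Gamma)=h_t+\mathrm{KL}(\Gamma_t\,\|\,\Gamma_t').$$

Under $\Gamma_t'$, the variable $\omega=\langle X(y),w-y\rangle/\sigma$ satisfies $\mathbb Ee^{s\omega}\le e^{s^2/2}$ for all $s$. The entropy inequality gives $s\,\mathbb E_{\Gamma_t}\omega\le h_{t-1}-h_t+s^2/2$, and hence $\mathbb E_{\Gamma_t}\omega\le\sqrt{2(h_{t-1}-h_t)}$.

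The function (4.10) and its gradient decay rapidly, so we may test $\operatorname{div}X=0$ against it. This yields

$$\mathbb E\langle X(y_t),\nabla g(y_t)\rangle=\frac T\sigma\,\mathbb E_{\Gamma_t}\omega\le\sqrt{2(d+1)(h_{t-1}-h_t)}.$$

Averaging over $t$, the expectation at the random time is at most $\sqrt{2(d+1)h_0/M}\le\eta$.

*Success.* Suppose that $\|y_t\|<1/2$ and the trial fails. Then $G_0(y_t)>-2\gamma$, so almost surely

$$\langle X(y_t),\nabla g(y_t)\rangle\ge\varphi(jF(z))-\eta>\nu/2-\eta.$$

Let $\beta$ be the probability of the complementary event, on which the inner product is at least $-1$. Then $\eta\ge\nu/2-\eta-3\beta/2$, so $\beta\ge\nu/4$. The success probability is at least $\beta-\eta/2\ge\nu/5$. ∎

**Theorem 4.7.** *Under Assumption* 4.1*, run Algorithm* 4.1 *for the determinantal test with $\gamma=\nu/256$ and the trial of Lemma* 4.6*. Almost surely it returns a triple satisfying* (4.9)*, after an expected number of oracle calls that is*

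$$O\Big(p^2\nu^{-10}\log(2/\nu)\Big(1+\frac\Delta{K\epsilon}\Big)\Big),$$

*with an absolute implied constant. The same sample has residual at most $3(1+4p^2)^{p/2}\nu$ for every verifiable derivative refinement.*

*Proof.* Combine Lemmas 4.2 and 4.6, using $d=O(p/\nu^2)$. The last assertion is (3.2). ∎

*Remark* 4.8. Finitely many verifiable tests can be passed at one center. Run the inner loop for each in turn, use the smallest of their thresholds $\gamma$, and restart all of them when the center moves. The proof of Lemma 4.2 is unchanged, and the costs per center add. If the gradient test is included, the cluster points in Corollary 4.5 also satisfy the $\epsilon$-ANOC.

## 5. The role of the Euclidean norm

One might expect verifiability, invariance, and short certificates to suffice for dimension-free search. The following test has certificates consisting of two points and is nevertheless intractable.

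**Theorem 5.1.** *If Banach spaces are allowed in Definition* 2.1*, there are a verifiable test with $p=1$ and a tolerance $\nu>0$ with the following property. Let $n\ge2$ and $\epsilon\in(0,1]$, and consider* (P) *with $c\equiv-1$ and $K=1$. Suppose a randomized algorithm makes at most $M$ calls and, for every 1-Lipschitz $f:\mathbb R^n\to[0,1]$, finds with probability at least $1/2$ a point $x$ and a sample $S$ of $F^{x,\epsilon,0}$, taken at queried points, with $R(S)\le\nu$. Then $M\ge2^n/64$.*

*Proof.* Put $\beta=10^{-4}$ and $\nu=\beta/200$. Call two jets a *collision* if $\|z-z'\|\ge\beta/12$ and $\|a_0-a_0'\|\le\beta$. Let $H$ be the dual of the space of Lipschitz functions on $\mathcal J$ that vanish at the zero jet, and let $\Phi(j)$ be evaluation at $j$. Let $\mathcal C$ be the closed convex hull of $0$ and the points $\frac12(\Phi(j)+\Phi(j'))$ over all collisions. The map $\Phi$ is 1-Lipschitz and bounded by one. Orthogonal maps act isometrically on $\mathcal J$, fix the zero jet, and preserve collisions, so (2.1) holds.

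The ball $B^n$ contains a $\beta/6$-separated set of at least $(6/\beta)^n$ points. With probability at least $1/2$, sufficiently many uniform points come within $\beta/24$ of each of them. On the other hand, $B^n$ is covered by at most $(1+4/\beta)^n<(6/\beta)^n$ balls of radius $\beta/2$. The pigeonhole principle gives a collision, and hence residual zero. The test is verifiable.

Now suppose $R(S)\le\nu$. Evaluating functionals at $\operatorname{dist}(\cdot,S)-\operatorname{dist}(0,S)$ shows that either $\operatorname{dist}(0,S)\le2\nu$, or some collision satisfies $\operatorname{dist}(j,S)+\operatorname{dist}(j',S)\le4\nu$. If all gradients of $f$ are unit vectors, the first alternative is impossible because $\|a_0\|=1/4$. The second gives queried points $y,y'$ with

$$\|y-y'\|\ge\beta\epsilon/24,\qquad\|\nabla f(y)-\nabla f(y')\|\le5\beta. \tag{5.1}$$

Choose $0<h<\beta\epsilon/144$ and a maximal $h$-separated set $\mathcal Q\subset\mathbb R^n$. Let $\Sigma$ be a 1-net of the unit sphere with $|\Sigma|\le3^n$. For independent Haar orthogonal matrices $O_q$, define

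$$f(y)=\min_{q\in\mathcal Q}\ \max_{e\in\Sigma}\ \langle O_qe,y-q\rangle.$$

The inner maximum lies between $\|y-q\|/2$ and $\|y-q\|$. Thus $f$ is 1-Lipschitz and $0\le f\le h$. Near $y$ it depends only on the at most $7^n$ points $q$ within distance $3h$ of $y$. Where $f$ is differentiable, its gradient belongs to $O_q\Sigma$ for one of these points.

At each query, reveal all the corresponding matrices. Listed in order of revelation and padded to length $7^nM$, they are independent and Haar distributed. The two points in (5.1) involve different matrices. Two independent uniform unit vectors are within $5\beta$ with probability at most $(5\beta)^{n-1}$. A union bound shows that (5.1) occurs with probability at most

$$(21^nM)^2\,2000^{-(n-1)}\le2000\,M^2\,4^{-n}.$$

This is at least $1/2$ only if $M\ge2^n/64$. ∎

## 6. Conclusion

For the Hilbert-space tests of Definition 2.1, verification by sampling at minimizers implies a necessary optimality condition without CQs. Under Assumption 4.1 it also implies a search method whose oracle bound is independent of the number of variables. A new test in this class therefore needs only a verification argument, which may be arbitrarily inefficient in the dimension. The verifiable derivative refinements have a strongest member, attainable at polynomial cost. We have not determined whether every verifiable test admits a bound polynomial in $1/\nu$, and we do not claim that the exponent in Theorem 4.7 is optimal.
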